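# Instance-Optimal Constraint Acquisition with Partial Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm QuAcq2 learns a network of $m$ constraints on $n$ variables, drawn from a basis of size $b$, with $O(m\log n+b)$ partial queries. We replace the term $b$ by the cost of merely checking the target. Our first learner is deterministic and asks $O(m\log n+\rho\log(2b/\rho))$ queries, where $\rho\le b$ is a parameter such that every learner needs $\Omega(\rho)$ queries on that same target. On every non-redundant target it is within a factor $O(\log n)$ of the best learner for that target, and this factor cannot be improved. Our second learner runs in polynomial time. For arity $r$ and a common domain it asks $O(m^{r/2}+(m+m^{r/2-1})\log n)$ queries, however large the basis is, and we prove a matching worst-case lower bound. Finally, no deterministic polynomial-time learner has the first guarantee unless P = NP.

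## 1 Introduction

A constraint solver is of little use until someone has written a model. Constraint acquisition tries to obtain the model from a user who can only tell acceptable examples from unacceptable ones. Passive systems such as ModelSeeker [4] work from examples supplied in advance. Active systems choose the examples themselves, but they may need exponentially many if each example has to assign all the variables [8].

Bessiere et al. [6] removed this obstacle with *partial queries*, which assign only some of the variables. Their main complexity theorem [6, Theorem 2] states that QuAcq2 learns any network over a fixed language of bounded arity with $O(m\log n+b)$ queries. The first term pays for finding the $m$ constraints of the target. The second pays for ruling out the rest of the basis. For arity $r$ it can be of order $n^r$, even when the target is tiny. The same paper compares QuAcq2 with an optimal learner on the sublanguages of $\{=,\neq,>\}$.

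In this paper we determine what should stand in place of $b$, both for each target and in the worst case.

First, we associate with a target its *refutation number* $\rho$. It measures how many positive examples are needed to exclude the constraints that the target does not imply. Even a randomized learner that has guessed the target needs $\rho/3$ queries to confirm its guess. Our learner CoverAcq knows nothing in advance and asks $O(m\log n+\rho\log(2b/\rho))$ queries. This bound is never worse than that of QuAcq2. It is within a logarithmic factor of the optimum on every language, every basis and every non-redundant target.

Second, we give a polynomial-time learner, PackAcq, for variables that share a domain of any size. It asks $O(m\log n)$ queries on binary languages, $O(m^{3/2}+m\log n)$ on ternary ones, and $O(m^{r/2}+m^{r/2-1}\log n)$ for arity $r\ge4$. The bounds improve when the non-unary arities are close to each other. We prove that they are tight up to constant factors.

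Section 2 fixes the model, and Section 3 compares our results with earlier ones. Sections 4 and 5 present the two learners. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Background

We use the model of [6]. There is a set $X$ of $n\ge2$ variables, each with a finite domain of integers. The *language* $\Gamma$ is a fixed finite set of relations of arity at most $r$, where $r\ge2$. A *constraint* applies a relation of $\Gamma$ to a sequence of variables. The set of these variables is its *scope*. The *basis* $B$ is a non-empty set of $b=O(n^r)$ constraints, and a *network* is a subset of $B$.

An *assignment* $e$ gives values to a subset of $X$, and $e[S]$ is its restriction to $S$. We say that $e$ *contains* each of its restrictions. It *violates* a constraint if it assigns the whole scope and the resulting tuple is not in the relation. A network *accepts* $e$ if $e$ violates none of its constraints, and *rejects* $e$ otherwise. Its *solutions* are the complete assignments that it accepts. A network *implies* $c$ if none of its solutions violates $c$. It is *non-redundant* if none of its constraints is implied by the others. Two networks are *equivalent* if they have the same solutions.

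The *target* is an unknown network $T$ with $m$ constraints. The query $\mathrm{ASK}(e)$ is *positive* if $T$ accepts $e$ and *negative* otherwise. A learner receives $B$ and the domains, but not $m$. On every target it must return an equivalent network. For a deterministic learner this amounts to convergence in the sense of [6], because any network that agrees with the answers would have produced the same run.

The *refutation number* $\rho(T)$ is the least total weight of a non-negative weighting $w$ of the assignments accepted by $T$ such that
$$\sum_{e\text{ violates }c}w(e)\ge1\qquad\text{for every }c\in B\text{ not implied by }T .$$
We write $\bar\rho(T)$ for the same quantity when only solutions of $T$ may have positive weight. Both numbers are either $0$ or at least $1$.

The *chain length* $\ell(T)$ is the length of a longest sequence of constraints of $T$ in which none is implied by its predecessors. The *non-redundancy* $\mathrm{NRD}(B)$ is the largest size of a non-redundant network [7]. We have
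$$\rho(T)\le\bar\rho(T)\le \mathrm{NRD}(B)\le \ell(B)\le b .\tag{1}$$
Only the second inequality needs an argument. Take an inclusion-minimal set of solutions of $T$ that together violate all the constraints not implied by $T$. Each of them violates a constraint that the others satisfy, and these constraints form a non-redundant network.

Hidden constants depend only on $\Gamma$ and $r$. In upper bounds, $m$ and $\ell(T)$ are read as $1$ when they are $0$, and $0\log(2b/0)=0$.

Both learners use the function FindScope of [6]. We prove the form that we need.

**Lemma 1.** *Given an assignment $e$ rejected by $T$, $O(\log n)$ queries suffice to find the scope $\mathrm{FindScope}(e)$ of a constraint of $T$ violated by $e$.*

*Proof.* Maintain a set $S$ and a list $Z$ such that $e[S\cup Z]$ is rejected. Initially $S$ is empty and $Z$ lists the variables of $e$. While $e[S]$ is accepted, find by binary search the shortest prefix $Z'$ of $Z$ for which $e[S\cup Z']$ is rejected. Move its last variable $x$ to $S$, and replace $Z$ by $Z'\setminus\{x\}$.

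By the minimality of the prefixes, removing any variable from the final $S$ leaves an accepted assignment. Hence every constraint of $T$ violated by $e[S]$ has scope exactly $S$. In particular, there were at most $r$ binary searches. $\square$

## 3 The New Learners versus Earlier Ones

Two other general upper bounds are known besides that of QuAcq2. Testing the basis constraint by constraint takes $O(b)$ queries, as in FastCA [5]. Bessiere, Carbonnel and Katsirelos [7] proved that, on the complete basis, $O(\ell(B)\log n)$ queries suffice and $\Omega(\mathrm{NRD}(B))$ are needed in the worst case. These two parameters were recently separated [9]. Both upper bounds depend on the basis alone, and both are at least of order $n^r$ for clauses of length $r$. By (1), Theorem 1 implies the upper bounds of [6] and [7]. Section 4.2 shows that it can be polynomially smaller than all three earlier bounds.

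The refutation number is a fractional, one-sided relative of teaching dimension. The general theory of membership queries [10] multiplies a worst-case teaching parameter by the logarithm of the number of hypotheses, which here is about $m\log b$. Theorem 1 adds the two costs, and it uses the parameter of the actual target. Its ingredients are the halving method [11] and greedy covering [12]. Queries that violate as many candidates as possible already appear in [6, Section 5].

The closest precedents for Theorem 2 concern hidden hypergraphs, the special case in which each variable has a single value. Angluin and Chen learn graphs with $O(m\log n)$ queries [3]. When the edge sizes are bounded and differ by at most $\delta$, they give a randomized learner with $m^{1+\delta/2}\,\mathrm{polylog}\,n$ queries and a lower bound of order $m^{1+\delta/2}$ [2]. For fixed rank $r$, Abasi, Bshouty and Mazzawi [1] give a deterministic learner with $O(m^{r/2+1.5}+m\log n)$ queries.

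We borrow three ideas from this work: fixing a small set and sampling around it at a rate set by degrees [2], guessing the high-degree variables and deleting conflicts [1], and the clique construction for lower bounds [2, 3]. Our additions are the exceptional sets of Lemma 2, which remove the logarithm from the leading term, and the three phases that handle the choice of values. Values change the answer. For $r\ge5$, the term $m^{r/2-1}\log n$ is necessary for deterministic learning of networks, whereas the bound of [1] shows that it is not necessary for hypergraphs.

## 4 Constraint Acquisition at the Cost of Verification

### 4.1 Description of CoverAcq

CoverAcq has two modes. In *partial mode*, $\mathcal A$ is the set of all assignments and $\rho_{\mathcal A}=\rho$. In *complete mode*, $\mathcal A$ is the set of complete assignments and $\rho_{\mathcal A}=\bar\rho$. The mode restricts only the queries of the main loop.

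The learner keeps a network $L$ and a set $E$ of positive examples, both of which only grow. They determine two sets that only shrink.

- The set $C$ of *candidates* consists of the constraints of $B$ that are neither implied by $L$ nor violated by a member of $E$.
- For integers $u$ and $t$, the set $\mathcal H(u,t)$ of *hypotheses* consists of the networks $T'$ such that $|T'|\le u$, $\rho_{\mathcal A}(T')\le t$, $T'$ accepts all of $E$, and $L$ accepts every member of $\mathcal A$ that $T'$ accepts.

The procedure Settle$(S)$ groups the assignments on a scope $S$ according to the constraints of $B$ that they violate. There are $O(1)$ groups, and it asks one query from each. It then adds to $L$ every constraint of $B$ with scope $S$ that no accepted group violates.

Let $g(t)=t(1+\ln(b/t))$ and $g(0)=0$. This function is increasing on $[0,b]$.

```
Algorithm 1: CoverAcq
 1  L ← ∅;  E ← ∅
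 2  for β = g(1), 2g(1), 4g(1), ... do
 3     u ← ⌊β / log₂(b+1)⌋;  t ← largest integer in [1,b] with g(t) ≤ β
 4     while C ≠ ∅ and H(u,t) ≠ ∅ do
 5        if some member of A accepted by L violates at least |C|/(2t)
             candidates then let e be such an assignment
 6        else pick c in C implied by the most members of H(u,t),
             and let e be a solution of L that violates c
 7        if ASK(e) = yes then add e to E else Settle(FindScope(e))
 8     if C = ∅ then return L
```

We call an iteration of line 2 a *round* with *budget* $\beta$. Line 5 is greedy covering. It may fail even when $t\ge\rho_{\mathcal A}(T)$, because $C$ may consist mostly of constraints that $T$ implies and $L$ does not yet imply. Line 6 exploits this failure. Its assignment exists because $L$ implies no candidate.

### 4.2 Illustration example

Over the domain $\{0,1\}$, let $\mathrm{NAND}_k$ forbid only the tuple of $k$ ones. Let $n$ be even, and let $B$ contain $\mathrm{NAND}_2$ on every pair and $\mathrm{NAND}_3$ on every triple. Both $b$ and $\ell(B)$ are of order $n^3$.

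Suppose that $T$ places $\mathrm{NAND}_2$ on a perfect matching. Set to $1$ one random variable of each matched pair, and set the other to $0$. This solution violates each non-implied constraint with probability at least $1/8$. Thus $\rho(T)\le8$, and Theorem 1 gives $O(n\log n)$ queries.

Suppose instead that $T$ places $\mathrm{NAND}_2$ on three disjoint cliques of size $k=\lfloor\sqrt{n/3}\rfloor$. An accepted assignment violates at most one of the $k^3$ ternary constraints that meet all three cliques. Thus $\rho(T)=\Omega(n^{3/2})$. The two targets have about the same size, so a bound that depends only on the orders of $m$, $n$ and $b$ cannot be accurate on both.

### 4.3 Theoretical analysis

**Proposition 1 (Soundness).** *At all times, $L$ accepts every assignment that $T$ accepts.*

*Proof.* Suppose that $T$ accepts $e$ and that $e$ violates a constraint $c$ with scope $S$. Then $e[S]$ is in an accepted group that violates $c$, so Settle never adds $c$. $\square$

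**Proposition 2 (Completeness).** *If CoverAcq returns $L$, then every solution of $L$ is a solution of $T$.*

*Proof.* No member of $E$ violates a constraint of $T$. Since $C$ is empty, $L$ implies all these constraints. $\square$

**Proposition 3.** *Line 7 receives at most $m$ negative answers in total, and at most $\ell(T)$ in complete mode. It receives $O(\beta)$ positive answers in a round with budget $\beta$.*

*Proof.* The $i$th negative query violates some $c_i\in T$ whose scope is then settled, so $c_i$ enters $L$. This query was accepted by $L$, so it violates none of $c_1,\dots,c_{i-1}$. Hence the $c_i$ are distinct. In complete mode, the query also shows that $c_i$ is not implied by its predecessors.

A positive query chosen in line 5 removes at least $\max\{1,|C|/(2t)\}$ candidates. After at most $2t\ln(b/t)+1$ such queries we have $|C|\le t$, and at most $t$ more can follow. Their number is at most $2g(t)+1=O(\beta)$.

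Suppose that line 6 is reached. We claim that every $T'\in\mathcal H(u,t)$ implies more than half of $C$. Otherwise, an optimal weighting $w$ for $T'$ satisfies
$$\sum_e w(e)\cdot|\{c\in C: e\text{ violates }c\}|\ge |C|/2,\qquad \sum_e w(e)\le t .$$
Some $e\in\mathcal A$ accepted by $T'$ then violates at least $|C|/(2t)$ candidates. By the definition of a hypothesis, $L$ accepts $e$. So line 5 would have applied, which proves the claim.

By double counting, the constraint $c$ chosen in line 6 is implied by more than half of the hypotheses. None of those hypotheses accepts a complete assignment that violates $c$. A positive answer therefore removes more than half of $\mathcal H(u,t)$. This set has at most $(b+1)^u\le2^\beta$ members, so there are at most $\beta+1$ such answers. $\square$

**Theorem 1 (Complexity of CoverAcq).** *For all domains, every basis $B$ and every target $T\subseteq B$, CoverAcq returns a network equivalent to $T$. In partial mode it asks*
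$$O\!\left(m\log n+\rho(T)\log\frac{2b}{\rho(T)}\right)$$
*queries. In complete mode the same bound holds with $\ell(T)$ and $\bar\rho(T)$ in place of $m$ and $\rho(T)$.*

*Proof.* In partial mode let $T^*=T$. In complete mode let $T^*$ be a minimal subnetwork of $T$ equivalent to $T$. This subnetwork is non-redundant, so $|T^*|\le\ell(T)$. In both modes, $T^*$ and $T$ accept the same members of $\mathcal A$ and have the same value $\rho^*$ of $\rho_{\mathcal A}$.

Every round is finite by Proposition 3. Consider a round with
$$\beta\ge\max\{|T^*|\log_2(b+1),\ g(\lceil\rho^*\rceil)\}.$$
Then $u\ge|T^*|$ and $t\ge\rho^*$. By Proposition 1, $T^*$ is a hypothesis throughout this round, so the round ends with $C=\emptyset$. Thus CoverAcq terminates, and its output is correct by Propositions 1 and 2.

The budgets double, $g(\lceil\rho^*\rceil)\le2g(\rho^*)$, and $\log(b+1)=O(\log n)$. Hence the budgets sum to $O((1+|T^*|)\log n+g(\rho^*))$. Each negative answer in line 7 costs $O(\log n)$ further queries by Lemma 1. Proposition 3 now gives both bounds. $\square$

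Alternating the queries of the two modes achieves the smaller of the two bounds.

## 5 Constraint Acquisition in Polynomial Time

In this section all variables have the same domain $D$, of arbitrary size. We fix $s$ with $2\le s\le r$ such that every scope in $B$ has either one variable or at least $s$ variables. The choice $s=2$ is always valid. Put
$$\delta=r-s,\qquad \sigma=\min\{\sqrt m,\,n\},\qquad M_j=m\,\sigma^{\max\{j-s,\,0\}} .$$

### 5.1 Description of PackAcq

We first shrink the domain. For each $k\le r$, group the tuples of $D^k$ according to which constraints over $\Gamma$ on $k$ fixed variables they violate. Choose one tuple from each group, and let $D_0$ be the set of values in the chosen tuples. Then $q=|D_0|=O(1)$.

A *pattern* is an assignment of values from $D_0$ to the scope of a constraint of $B$. There are $O(b)$ patterns. For every assignment on such a scope, some pattern on that scope violates exactly the same constraints.

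The learner keeps a set $E$ of positive examples and a set of rejected patterns, called *nogoods*. Both are initially empty. Let $V$ be the set of variables that occur in nogoods. We use three further terms.

- An assignment is *admissible* if its values are in $D_0$ and it contains no nogood.
- A pattern is *open* if it is admissible and no member of $E$ contains it.
- Let $\pi$ assign $r-1$ variables of $V$, and let $v\in D_0$. The pair $(\pi,v)$ is *live* if $\pi\cup\{x\leftarrow v\}$ is an open pattern for some $x\notin V$.

The procedure Test$(e)$ asks $e$. If the answer is positive, it adds $e$ to $E$. Otherwise it records the nogood $e[\mathrm{FindScope}(e)]$. The function Pack returns an admissible assignment that contains many members of a given set.

```
Algorithm 2: PackAcq
 Phase 1  while some open pattern has at most r−2 variables in V do
             Test(Pack(the set of these patterns))
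 Phase 2  while some pair is live do
             choose a value v that occurs in the most live pairs
             e ← Pack({π : (π,v) is live})
             in e, give the value v to every variable outside V
             Test(e)
 Phase 3  while some pattern is open do
             Test(Pack(the set of open patterns))
 return the set L of constraints of B violated by no member of E
```

**The function Pack.** Its input is a non-empty set $\mathcal P$ of admissible assignments, each on at most $r$ variables.

A uniformly random element of $D_0^X$ contains each member of $\mathcal P$ with probability at least $q^{-r}$. By the method of conditional expectations, Pack computes $\varphi\in D_0^X$ containing at least $q^{-r}|\mathcal P|$ members.

Let $G$ be the hypergraph on $V$ whose edges are the scopes of the nogoods contained in $\varphi$. These are scopes of constraints of $T$, so $G$ has at most $m$ edges. A set $I\subseteq V$ is *independent* if it contains no edge. In that case $\varphi[I\cup(X\setminus V)]$ is admissible. Pack tries every $I$ in a family $\mathcal F$ of independent sets and returns the resulting assignment that contains the most members of $\mathcal P$.

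**The family $\mathcal F$.** The *degree* of a vertex is the number of edges of size at least two that contain it. Consider the following sampler. Its parameters are a set $K\subseteq V$ with $|K|\le r$, a threshold $\theta$, and rates $p,p'$.

1. Let $W$ be the set of vertices outside $K$ of degree at most $\theta$. Order $V$ with $K$ first and $W$ last, breaking ties in a fixed way.
2. Draw $R\subseteq V\setminus K$, taking each vertex of $W$ with probability $p'$ and each other vertex with probability $p$.
3. Obtain $I$ from $K\cup R$ by deleting the last vertex of every edge contained in $K\cup R$.

The result is always independent. We need only $2r$-wise independence in step 2, and we obtain it in the standard way. Let $\varepsilon=2^{-r-2}$, and let $Q$ be the least power of two with $Q\ge n/\varepsilon$. Identify the vertices with distinct elements of the field of order $Q$, and number the field elements $0,\dots,Q-1$. Draw a uniformly random polynomial of degree less than $2r$. Take a vertex when the value of the polynomial there is less than $Q$ times its rate.

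The family $\mathcal F$ consists of the outputs for all $K$, all $\theta$, all $p,p'\in\{0,1/Q,\dots,1\}$ and all such polynomials. It can be listed in time $n^{O(r)}$.

### 5.2 Theoretical analysis

The main lemma shows that the sampler covers all small independent sets, apart from a controlled number of exceptions. Allowing more exceptions raises the probability for the other sets.

**Lemma 2.** *Let $s\le j\le r$ and $1\le\mu\le\sigma^{1/(r+1)}$. There is a distribution on $\mathcal F$ such that all but $O(\mu^{r(r+2)}M_j)$ of the independent sets $S$ with $|S|\le j$ satisfy*
$$\Pr[S\subseteq I]=\Omega\big(\mu^{\min\{1,\,j-s\}}/M_j\big).$$

*Proof.* Fix the parameters of the sampler, and let $S\supseteq K$ be independent with $|S|\le j$. An edge whose last vertex is in $K$ would lie inside $K$, which is impossible. So a vertex of $S$ can be deleted only because of an edge $f$ that ends in $S\setminus K$ and satisfies $\emptyset\ne f\setminus S\subseteq R$. By $2r$-wise independence and the union bound,
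$$\Pr[S\subseteq I]\ \ge\ \Pr[S\setminus K\subseteq R]\Big(1-\sum_{f\text{ ends in }S\setminus K}\Pr[f\setminus S\subseteq R]\Big).\tag{2}$$

Edges of size one never occur in this sum, and we disregard them from now on. If there is no other edge, $K=\emptyset$ and $p=p'=1$ prove the lemma. All rates used below are at least $\varepsilon/n\ge 1/Q$. Rounding them down to multiples of $1/Q$ divides the first factor of (2) by at most $2^r$ and does not increase the sum. We may therefore ignore rounding.

For $1\le k\le r$, let $d_k(A)$ be the number of edges $f\supseteq A$ with $|f\setminus A|=k$. Edges have size at least $s$, so
$$d_k(A)>0\ \Longrightarrow\ j-|A|\le k+j-s.\tag{3}$$
Call the pair $(A,k)$ *dense* if $d_k(A)>(\sigma/\mu)^k$. Since $\sum_A d_k(A)\le2^rm$, there are at most $2^rm(\mu/\sigma)^k$ dense pairs for each $k$. We use the equal mixture of two distributions, one for each case below.

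*Case 1: no dense pair $(A,k)$ has $A\subseteq S$.* The first distribution picks a uniformly random edge $f$ and a uniformly random proper subset $A$ of $f$. With $k=|f\setminus A|$, it runs the sampler with $K=A$, $\theta=0$ and $p=p'=\varepsilon\,d_k(A)^{-1/k}$.

Given $S$, let $(A,k)$ maximize $d_k(A)^{1/k}$ subject to $A\subseteq S$, and write $d=d_k(A)$. Then $1\le d^{1/k}\le\sigma/\mu$. This pair is picked with probability at least $d/(2^rm)$. When it is, maximality bounds the sum in (2) by
$$\sum_{Z\subseteq S}\ \sum_{i=1}^r d_i(Z)\,p^i\le2^r\sum_{i\ge1}\varepsilon^i\le\tfrac12 .$$
Using (3), we obtain
$$\Pr[S\subseteq I]\ge\frac{d\,p^{\,k+j-s}}{2^{r+1}m}=\Omega\!\left(\frac{d^{-(j-s)/k}}{m}\right)=\Omega\!\left(\frac{\mu^{j-s}}{M_j}\right).$$

*Case 2: some dense pair $(A,k)$ has $A\subseteq S$.* Fix one such pair, and let $\lambda=\mu^{r+1}\le\sigma$. Call a vertex *light* if $\sigma<n$ and its degree is at most $\sigma/\lambda$. At most $r\lambda\sigma$ vertices are not light. This is clear if $\sigma=n$. Otherwise the degrees sum to at most $rm=r\sigma^2$.

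Declare $S$ *exceptional* if $S\setminus A$ has no light vertex. By (3), each dense pair accounts for at most
$$(1+r\lambda\sigma)^{j-|A|}=O(\lambda^r\sigma^{k+j-s})$$
exceptional sets. Their total number is $O(\mu^r\lambda^rM_j)=O(\mu^{r(r+2)}M_j)$.

Suppose that $S$ is not exceptional, so that $m=\sigma^2$. Call a vertex *heavy* if its degree exceeds $\sigma$. There are at most $r\sigma$ heavy vertices, and none is light.

The second distribution chooses, each uniformly, a number $k\in\{1,\dots,r\}$, a dense pair $(A,k)$, a number $h\in\{0,\dots,r\}$, and a set of $h$ heavy vertices. It lets $K$ be the union of $A$ and this set, and runs the sampler with
$$\theta=\sigma/\lambda,\qquad p=\varepsilon/\sigma,\qquad p'=\lambda p .$$
If some choice is impossible or $|K|>r$, it outputs $\emptyset$.

Let $h$ now be the number of heavy vertices in $S\setminus A$. With probability $\Omega((\sigma/\mu)^k\,m^{-1}\sigma^{-h})$, the set $K$ consists of $A$ and these vertices. Condition on this event, and let $x\in S\setminus K$.

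- If $x$ is not light, at most $\sigma$ edges end in $x$. They avoid $W$, which comes later in the order. Each contributes at most $p$ to the sum in (2).
- If $x$ is light, at most $\sigma/\lambda$ edges end in $x$. Each contributes at most $p'$.

The sum is thus at most $r\varepsilon\le1/2$. Since $S\setminus K$ has a light vertex, the first factor of (2) is at least $\lambda p^{|S|-|A|-h}$. By (3) and $k\le r$,
$$\Pr[S\subseteq I]=\Omega\big(\lambda\mu^{-k}m^{-1}\sigma^{\,k+|A|-|S|}\big)=\Omega(\mu/M_j).\qquad\square$$

**Lemma 3.** *There is a constant $\gamma$ such that the following hold.*

*(a) If each member of $\mathcal P$ has at most $j\le r$ variables in $V$, then Pack$(\mathcal P)$ contains $\Omega(|\mathcal P|/M_j)$ members, and hence at least one.*

*(b) Suppose that $\delta\ge1$, that all members of $\mathcal P$ lie within $V$, that $1\le\mu\le\sigma^{1/(r+1)}$, and that $|\mathcal P|\ge\gamma\mu^{r(r+2)}M_r$. Then Pack$(\mathcal P)$ contains $\Omega(\mu|\mathcal P|/M_r)$ members.*

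*Proof.* Consider the members contained in $\varphi$, of which there are at least $q^{-r}|\mathcal P|$. Each is admissible, so its variables in $V$ form an independent set $S$. It is contained in $\varphi[I\cup(X\setminus V)]$ whenever $S\subseteq I$.

For (a), we may assume $j\ge s$. Apply Lemma 2 with $\mu=1$. If there are exceptional sets, replace $I$ with probability $1/2$ by a uniformly random one. Such a set $S$ belongs to $\mathcal F$, by taking $K=S$ and $p=p'=0$. Now every independent set of size at most $j$ is covered with probability $\Omega(1/M_j)$.

For (b), the members contained in $\varphi$ have distinct sets $S$. If $\gamma$ is large enough, at most half of these sets are exceptional in Lemma 2 with $j=r$. The others are covered with probability $\Omega(\mu/M_r)$.

In both cases, the best member of $\mathcal F$ does at least as well as the expectation. $\square$

**Proposition 4 (Correctness).** *PackAcq terminates after $O(b)$ calls to Test and returns a network equivalent to $T$.*

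*Proof.* Every tested assignment is admissible. In Phase 2 this is because no nogood involves a variable outside $V$. A negative answer therefore turns an open pattern into a nogood. A positive answer closes at least one open pattern, by Lemma 3(a). This bounds the number of calls.

Let $V_1$ be the value of $V$ at the end of Phase 1. From then on, every open pattern has at least $r-1$ variables in $V_1$. If it also has a variable outside $V$, it gives a live pair. So after Phase 2 all open patterns lie within $V$, and after Phase 3 none is left.

Clearly $T\subseteq L$. Conversely, suppose that a solution of $T$ violates $c\in B$. By the choice of $D_0$, some pattern on the scope of $c$ violates $c$ and is accepted by $T$. This pattern contains no nogood and is not open, so a member of $E$ contains it. Hence $c\notin L$. $\square$

**Theorem 2 (Complexity of PackAcq).** *Suppose that all variables have domain $D$, and that every scope in $B$ has size $1$ or a size between $s$ and $r$. PackAcq is deterministic and takes a number of steps and relation tests polynomial in $n$ and $|D|$. It learns every target with*
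$$O(M_r+M_{r-2}\log n)\ \subseteq\ O\big(m^{1+\delta/2}+(m+m^{\delta/2})\log n\big)$$
*queries.*

*Proof.* The running time follows from Proposition 4 and the descriptions of $D_0$ and Pack.

Each negative test yields a new pattern on a scope of $T$. There are at most $q^rm$ of these, so negative tests cost $O(m\log n)$ queries in all. We count the positive tests phase by phase. Throughout, $|V|\le\min\{rm,n\}\le r\sigma^2$.

*Phase 1.* The set of open patterns with at most $r-2$ variables in $V$ has size $O(n^r)$ and only shrinks. By Lemma 3(a), each positive test removes an $\Omega(1/M_{r-2})$ fraction of it. There are thus $O(M_{r-2}\log n)$ positive tests.

*Phase 2.* In a live pair $(\pi,v)$, the variables of $\pi$ lie in $V_1$. Both $X\setminus V$ and the set of open patterns only shrink, so no pair becomes live during this phase. Initially there are $O(\sigma^{2r})$ live pairs. By Lemma 3(a) and the choice of $v$, each positive test eliminates an $\Omega(1/M_{r-1})$ fraction of them. This gives $O(M_{r-1}\log(2\sigma))$ positive tests, which is $O(M_r)$ if $\delta\ge1$ and $O(m\log n)$ if $\delta=0$.

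*Phase 3.* All open patterns lie within $V$, so their number $z$ is $O(\sigma^{2r})$. If $\delta=0$, Lemma 3(a) gives $O(m\log n)$ positive tests.

Let $\delta\ge1$. While $2^i\gamma M_r\le z<2^{i+1}\gamma M_r$ for an integer $i\ge0$, Lemma 3(b) applies with
$$\mu_i=\min\{2^{i/(r(r+2))},\ \sigma^{1/(r+1)}\}.$$
Each positive test then closes $\Omega(\mu_i2^i)$ patterns, so $O(M_r/\mu_i)$ positive tests occur in this range. There are $O(\log(2\sigma))$ ranges, and
$$\sum_i\frac1{\mu_i}\le\sum_{i\ge0}2^{-i/(r(r+2))}+O\!\left(\frac{\log(2\sigma)}{\sigma^{1/(r+1)}}\right)=O(1).$$
Once $z<\gamma M_r$, at most $\gamma M_r$ tests remain. Phase 3 therefore has $O(M_r)$ positive tests. $\square$

The bound can also be capped at $O(b)$: after $b$ queries, ask all remaining open patterns one by one.

## 6 Comparison with Optimal Learners

In this section a randomized learner may err with probability at most $1/3$ on each target. Let $\mathrm{opt}(T)$ be the infimum, over all such learners, of the expected number of queries on $T$. This includes learners designed for $T$. A learner has *ratio* $\alpha$ if it asks at most $\alpha(1+\mathrm{opt}(T))$ queries on every non-redundant target $T$.

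Let $\mathrm{IMP}_r$ be the $r$-ary Boolean relation that forbids only $(1,\dots,1,0)$. We state the results first and prove them after three lemmas.

**Theorem 3.** *Fix $2\le s\le r$ and $\eta>0$. Hidden constants may also depend on $\eta$.*

*(i) In partial mode, CoverAcq has ratio $O(\log n)$ on every basis. On some bases, every deterministic learner has ratio $\Omega(\log n)$.*

*(ii) Let $B$ contain all constraints over $\{\mathrm{NAND}_s,\mathrm{NAND}_r,\mathrm{IMP}_r\}$ on distinct Boolean variables, with $n$ large. Let $1\le m\le n^s$ if $s<r$, and $1\le m\le n^{r-\eta}$ if $s=r$. Every deterministic learner asks $\Omega(M_r+M_{r-2}\log n)$ queries on some target with at most $m$ constraints.*

*(iii) Let $r\ge3$. On all Boolean bases over $\{\mathrm{NAND}_2,\mathrm{NAND}_r\}$, PackAcq has ratio $O(n^{r-2})$. Unless P = NP, no deterministic polynomial-time learner has ratio $O(n^{r-2-\eta})$ on all these bases.*

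For $s<r$, the bound in (ii) reaches $\Omega(b)$ at $m=n^s$. The capped version of PackAcq is then worst-case optimal among deterministic learners for every $m$.

**Lemma 4.** *On any target $T$, every learner asks at least $\rho(T)/3$ positive queries in expectation. If $T$ is non-redundant, it also asks at least $|T|/3$ negative queries in expectation. For a deterministic learner, every constraint of $B$ not implied by $T$ is violated by some positive query.*

*Proof.* Let $T'$ be a network that is not equivalent to $T$. Run the learner on both with the same random bits. Unless the run on $T$ asks a query on which they disagree, the outputs coincide and one of them is wrong. So such a query is asked with probability at least $1/3$, and always if the learner is deterministic.

Take $T'=T\cup\{c\}$, where $T$ does not imply $c$. The queries in question are the positive ones that violate $c$. Hence $w(e)=3\Pr[e\text{ is asked}]$, for $e$ accepted by $T$, is a feasible weighting in the definition of $\rho(T)$.

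If $T$ is non-redundant, take $T'=T\setminus\{c\}$ for each $c\in T$. The queries in question violate $c$ and no other constraint of $T$. They are negative, and each serves only one $c$. $\square$

Lemma 4 also shows that Theorem 2 needs an assumption on the domains. Give $X_i$ the domain $\{\langle i,j\rangle:1\le j\le n\}$, with pairs coded as integers. Let $B$ place on each pair of variables the relation that forbids exactly the tuples $(\langle i,j\rangle,\langle j,i\rangle)$. An assignment violates at most $n/2$ of these $\binom n2$ constraints, so $\rho(\emptyset)\ge n-1$.

**Lemma 5.** *In the setting of Theorem 3(ii), there is a target with at most $m$ constraints on which every deterministic learner asks $\Omega(M_r)$ queries. If $\delta\ge2$, it also asks $\Omega(M_{r-2}\log n)$ queries on this target.*

*Proof.* Let
$$t=\max\{1,\lfloor\min\{\sqrt{m/r},\,n/(2r)\}\rfloor\},$$
so that $t=\Theta(\sigma)$. If $t=1$, put $a=1$. Otherwise let $a$ be the largest integer in $[1,t]$ with $ra^{s-2}t^2\le m$. Then $a^{s-2}t^2=\Omega(m)$. This follows from maximality if $a<t$, and from $\sigma^s\ge m$ if $a=t$.

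Choose disjoint groups of variables $U_1,\dots,U_r$. The first $s-2$ have size $a$ and the others have size $t$. At least $n/2$ variables are left outside the groups.

Let $J_i$ consist of the $s-2$ smallest indices other than $i$. For each $i$, the target $T$ has one constraint $\mathrm{NAND}_s$ on every set made of two variables of $U_i$ and one variable from each group indexed by $J_i$. If $t=1$, then $T$ is empty. Otherwise each $i$ contributes at most $a^{s-2}t^2$ constraints, so $|T|\le m$.

A complete assignment with at most one $1$ in each group is a solution. Since $J_i\subseteq\{1,\dots,s-1\}$, we also have the following.

$(*)$ If $j\ge s-1$ and an accepted assignment has a $1$ in each of $U_1,\dots,U_j$, then it has exactly one $1$ in each of them.

Consider the constraints $\mathrm{NAND}_r(x_1,\dots,x_r)$ with $x_i\in U_i$. There are $a^{s-2}t^{\delta+2}=\Omega(M_r)$ of them, and $T$ implies none. By $(*)$, a positive query violates at most one. Lemma 4 gives the first bound.

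Let $\delta\ge2$, and fix $\mathbf x\in U_1\times\dots\times U_{r-2}$. For distinct variables $y,y'$ outside the groups, $T$ does not imply $\mathrm{IMP}_r(\mathbf x,y,y')$. By Lemma 4, some positive query sets all of $\mathbf x$ to $1$, $y$ to $1$ and $y'$ to $0$.

Among the positive queries that set all of $\mathbf x$ to $1$, associate with each outside variable the subset that sets it to $1$. These subsets are pairwise distinct, so there are at least $\log_2(n/2)$ such queries. By $(*)$, no query is counted for two different tuples $\mathbf x$. There are $a^{s-2}t^{\delta}=\Omega(M_{r-2})$ tuples, which gives the second bound. $\square$

The last lemma uses two published results about the chromatic number $\chi$ of a graph on $\nu$ vertices. Let $\chi^*$ be the fractional chromatic number. By duality, it is the largest total weight of a non-negative vertex weighting in which every independent set has weight at most $1$.

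- Lovász [12] proved that $\chi\le(1+\ln\nu)\chi^*$.
- Zuckerman [13] proved that, for every $\eta'>0$, approximating $\chi$ within a factor $\nu^{1-\eta'}$ is NP-hard.

**Lemma 6.** *Let $r\ge3$. If a deterministic polynomial-time learner has ratio $O(n^{r-2-\eta})$ on all Boolean bases over $\{\mathrm{NAND}_2,\mathrm{NAND}_r\}$, then P = NP.*

*Proof.* Given a graph on $\nu$ vertices, take $r$ disjoint copies of it, so that $n=r\nu$. Let $T$ place $\mathrm{NAND}_2$ on every edge. This network is non-redundant. Let $B$ consist of $T$ and one constraint $\mathrm{NAND}_r$ for each choice of one vertex per copy. Simulate the learner on $T$, and let $z$ be its number of queries.

The target $T$ can be confirmed with $|T|+\chi^r$ queries. Ask each edge alone with both ends set to $1$. Then, for each choice of one class of an optimal colouring in each copy, set exactly those classes to $1$. A learner can try these queries first and fall back on CoverAcq if an answer is unexpected. Thus $\mathrm{opt}(T)\le r\nu^2+\chi^r$, and $z=O(\nu^{r-\eta}\chi^r)$.

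For a lower bound, take a vertex weighting that attains $\chi^*$. Give each $\mathrm{NAND}_r$ constraint the product of the weights of its vertices. None of these constraints is implied by $T$, and their total weight is $(\chi^*)^r$. An accepted assignment violates constraints of total weight at most $1$. By the last part of Lemma 4, $z\ge(\chi^*)^r$.

Hence $(1+\ln\nu)z^{1/r}$ lies between $\chi$ and $O(\nu^{1-\eta/r}\log\nu)\cdot\chi$. Since $z$ is computed in polynomial time, Zuckerman's theorem gives P = NP. $\square$

*Proof of Theorem 3.* (i) For non-redundant $T$, Lemma 4 gives $\mathrm{opt}(T)\ge(|T|+\rho(T))/3$. Theorem 1 then gives ratio $O(\log n)$.

For the converse, let $B$ contain $\mathrm{NAND}_2$ on every pair. The target $\{\mathrm{NAND}_2(x,y)\}$ is confirmed by the all-ones assignments on $\{x,y\}$, on $X\setminus\{x\}$ and on $X\setminus\{y\}$. So its value of $\mathrm{opt}$ is at most $3$. There are $\binom n2$ inequivalent targets of this form, and a deterministic learner asks at least $\log_2\binom n2$ queries on one of them.

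(ii) Lemma 5 settles the case $\delta\ge2$. For $\delta\le1$ it remains to prove the bound $\Omega(m\log n)$. Distinct families of $m$ scopes for $\mathrm{NAND}_s$ give inequivalent targets. If $m\le n^{s-\eta}$ or $m\le n$, one of them therefore needs at least
$$\log_2\binom{\binom ns}{m}=\Omega(m\log n)$$
queries. In the remaining case $\delta=1$ and $m>n$, so $m\log n=O(m\sigma)=O(M_r)$.

(iii) Take $s=2$. Since $\sigma\le n$, the bound of Theorem 2 is $O(mn^{r-2})$. Lemma 4 then gives the ratio of PackAcq, and Lemma 6 gives the hardness statement. $\square$

The worst-case comparison made in [6] for sublanguages of $\{=,\ne,>\}$ now has a counterpart for every language.

**Corollary 1.** *Let $B$ be any basis and let $1\le k\le\mathrm{NRD}(B)$. Over all targets with at most $k$ constraints, redundant or not, the worst-case number of queries of CoverAcq in partial mode is within a factor $O(\log n)$ of that of any learner.*

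*Proof.* Let $\rho_k$ be the largest refutation number of these targets. Subnetworks of a non-redundant network are non-redundant, so one of the targets is non-redundant and has size exactly $k$. By Lemma 4, every learner needs $\Omega(k+\rho_k)$ queries in the worst case. By Theorem 1, CoverAcq asks $O((k+\rho_k)\log n)$. $\square$

## 7 Conclusion

The size of the basis is not the right measure of the cost of convergence. Up to a logarithmic factor, it can be replaced by the refutation number of the target, which every learner has to pay. Over a common domain it can also be replaced, in polynomial time, by an explicit function of $m$ and $\log n$ that is tight in the worst case. Unless P = NP, the first guarantee cannot be achieved in deterministic polynomial time.

The target-by-target comparison assumes a non-redundant target, although both upper bounds hold for all targets. Our results are theoretical: the hidden constants grow quickly with the language, and we have not evaluated the learners experimentally.
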